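# A Pythagorean Inequality for Debiased Covariate and Concept Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport can be large even between identical domains. The DataShifts algorithm of Chen and Xia (2026) therefore subtracts the squared within-domain distances, and inserts the result into a learning bound proved for the uncorrected distance. We ask whether the bound survives this step. At every positive regularization it does not: the output can converge to zero while a linear hypothesis loses a fixed fraction of the uncorrected distance. The repair is to subtract the square of the mean within-domain distance instead of the mean of the squares. No higher power mean works. The repair rests on a dimension-free Pythagorean inequality for entropic transport with the Euclidean distance cost. It yields a learning bound in which both shifts are debiased, with two correction terms that we prove necessary. Our concept shift never exceeds the existing one and vanishes for identical domains. On bounded domains, both shifts are estimable at rate $N^{-1/2}$ in every dimension, with arbitrary label noise.

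## 1 Introduction

A model is rarely deployed on the distribution it was trained on. Domain adaptation theory accounts for the resulting loss through a distance between the source and target domains. To be useful, this distance must be computable from data, and the bound must hold for the quantity that is actually computed.

Ben-David et al. (2010) measured the X (covariate) shift by a divergence built from the hypothesis class. Redko et al. (2017) used the Wasserstein distance, and Zhao et al. (2019) made the Y|X (concept) shift explicit. Chen and Xia (2026) defined both shifts through entropic optimal transport with regularization $\beta$ and obtained a bound for general Lipschitz losses. To counter overestimation in high dimension, their algorithm replaces the between-domain distance $W$ by a sample version of

$$
D_\beta=\Big|W^2-\tfrac12W_S^2-\tfrac12W_T^2\Big|^{1/2},\tag{1}
$$

where $W_S$ and $W_T$ are the distances from each domain to itself. This raises two questions.

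- **Validity.** The estimator is proved consistent at $\beta=0$, but the algorithm runs at $\beta>0$, where its limit is $D_\beta$. Does the learning bound hold for $D_\beta$? Why should squares be subtracted at all, when the cost is not squared?
- **Concept shift.** The Y|X shift receives no correction and is typically positive between identical domains. Can it be debiased without losing the bound?

Our main observation is that the unsquared cost obeys a Pythagorean law. Put $\bar W=(W_S+W_T)/2$. The displacement under the optimal coupling splits into two Gaussian noise terms and a signal. The mean length of the signal is at most

$$
\sqrt{W^2-\bar W^2}+\sqrt{2\beta(W-\bar W)}.
$$

The noise terms may account for almost all of $W$, but each has variance at most $\beta(W+\beta)$ in any one direction.

**Contributions.**

- We show that (1) does not give a valid learning bound, even for linear hypotheses and even up to an error $o(W)$.
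- We prove the Pythagorean inequality for all distributions with a first moment, and derive a learning bound with debiased X and Y|X shifts.
- We estimate both shifts at the parametric rate, with no smoothness assumption on the labels.
- We show that the leading constant is optimal and that neither correction term can be removed.

Section 2 gives the setup and the counterexample. Section 3 contains the population results, Section 4 the statistical results, and Section 5 the examples that establish sharpness. Proofs are in Appendix C.

## 2 Preliminary

### 2.1 Problem Setup

Covariates lie in Euclidean $\mathbb R^d$ and labels in a Polish metric space $(\mathcal Y,\rho)$. The domains $\mathcal D^S,\mathcal D^T$ are laws on $\mathbb R^d\times\mathcal Y$ with finite first moments. Their covariate marginals are $\mu,\nu$, and their conditional label laws are $\mathcal D^S_x,\mathcal D^T_x$.

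The errors $\epsilon_S(h),\epsilon_T(h)$ are the expectations of $\ell(y,h(x))$ in the two domains. The hypothesis $h$ is $L_h$-Lipschitz. The loss $\ell$ is $L_\ell$-Lipschitz in the label and $L'_\ell$-Lipschitz in the prediction.

### 2.2 Entropic Optimal Transport

Let $H(\cdot|\cdot)$ denote relative entropy, and let $I(\gamma)=H(\gamma|\mu\otimes\nu)$ for a coupling $\gamma$ of $\mu$ and $\nu$. Throughout, $\beta>0$ and

$$
W_\beta(\mu,\nu)=\min_\gamma\int\|x-x'\|\,d\gamma+\beta I(\gamma),
$$

with minimizer $\gamma^*$. We write

$$
W=W_\beta(\mu,\nu),\quad W_S=W_\beta(\mu,\mu),\quad W_T=W_\beta(\nu,\nu),\quad \bar W=\tfrac12(W_S+W_T).
$$

The difference $W-\bar W$ is the Sinkhorn divergence. It is nonnegative (Feydy et al., 2019), which is also the case $\kappa=1$ of Theorem 3.4.

### 2.3 Existing Theory and Invalid Debiasing

**Theorem 2.1 (Existing Learning Bound; Chen and Xia, 2026).** *Let $S^{\gamma^*}_{Cpt}=\int\mathcal W_1(\mathcal D^S_x,\mathcal D^T_{x'})\,d\gamma^*$, where $\mathcal W_1$ is the Wasserstein-1 distance on $\mathcal Y$. Then*

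$$
\epsilon_T(h)\le\epsilon_S(h)+L_hL'_\ell\,W+L_\ell\,S^{\gamma^*}_{Cpt}.
$$

DataShifts evaluates this bound with a split-sample version of (1) in place of $W$. For finitely supported covariates, that statistic converges almost surely to $D_\beta$, by continuity of $W_\beta$ in the marginals.

**Theorem 2.2 (Failure of Higher Power Means).** *For every $p>1$ there is $c_p>0$ with the following property. For all $\beta,L>0$ there are finitely supported $\mu,\nu$ on some $\mathbb R^d$ such that*

$$
W\ge L\beta,\qquad W^p=\tfrac12W_S^p+\tfrac12W_T^p,
$$

*while $x_1=0$ on the support of $\mu$ and $x_1=\tau\ge c_pW$ on the support of $\nu$.*

**Remark.** Take $p=2$, labels equal to $0$, the absolute loss and $h(x)=x_1$. The DataShifts bound then converges to $0$, whereas $\epsilon_T(h)\ge c_2W$. No constant factor repairs this, and neither does an additive term that is $o(W)$ as $W/\beta\to\infty$. The theorems of Chen and Xia are unaffected; what fails is the substitution of $D_\beta$ for $W$. Our proof gives no numerical value for $c_p$.

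## 3 Theoretical Results

### 3.1 Debiased X and Y|X Shifts

**Definition 3.1 (Debiased X Shift).**

$$
S^{deb}_{Cov}=\sqrt{W^2-\bar W^2}+\sqrt{2\beta(W-\bar W)}.
$$

The first radicand exceeds the expression inside the absolute value in (1) by $(W_S-W_T)^2/4$. The first term therefore equals $D_\beta$ when $\nu$ is a rigid motion of $\mu$.

To debias the concept shift, we compare the two labelings at a common random location. For $r\ge0$, define the probability measure

$$
q_r(ds)=\frac1{\beta\sqrt{2\pi s}}\exp\Big(-\frac{(s-\beta r)^2}{2\beta^2s}\Big)ds,\qquad s>0.
$$

**Definition 3.2 (Midpoint and Debiased Y|X Shift).** Draw $(X_S,X_T)\sim\gamma^*$. Given this pair, draw independently $Y_S\sim\mathcal D^S_{X_S}$, $Y_T\sim\mathcal D^T_{X_T}$, $s\sim q_{\|X_S-X_T\|}$ and $\xi\sim\mathcal N(0,I_d)$. The *midpoint* is

$$
\Omega=(s,Z),\qquad Z=\tfrac12\big(X_S+X_T+\sqrt s\,\xi\big).
$$

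With $\mathcal L(\cdot\mid\Omega)$ denoting conditional law, set

$$
S^{deb}_{Cpt}=\mathbb E\,\mathcal W_1\big(\mathcal L(Y_S\mid\Omega),\mathcal L(Y_T\mid\Omega)\big).
$$

**Proposition 3.3 (Relationship to the Existing Y|X Shift).** *We always have $S^{deb}_{Cpt}\le S^{\gamma^*}_{Cpt}$. If $\mu=\nu$, then $S^{deb}_{Cpt}=0$ if and only if $\mathcal D^S=\mathcal D^T$.*

**Remark.** The coupling $\gamma^*$ has the same null sets as $\mu\otimes\nu$. Between identical domains, $S^{\gamma^*}_{Cpt}$ therefore vanishes only when the label is independent of the covariate.

### 3.2 Pythagorean Inequality

Call $(X_S,Y_S,X_T,Y_T,\Omega)$ a *midpoint coupling* if $(X_S,Y_S,\Omega)$ and $(X_T,Y_T,\Omega)$ have the same laws as in Definition 3.2. The dependence between the two domains given $\Omega$ is arbitrary.

**Theorem 3.4 (Pythagorean Inequality).** *For every midpoint coupling, $\mathbb Es\le\beta(W+\beta)$. On an extension of the probability space there are standard Gaussian vectors $\xi_S$, independent of $(X_S,Y_S,s)$, and $\xi_T$, independent of $(X_T,Y_T,s)$, such that*

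$$
w=\mathbb E\big\|(X_S+\sqrt s\,\xi_S)-(X_T+\sqrt s\,\xi_T)\big\|
$$

*satisfies*

$$
W\ge\kappa\bar W+\sqrt{1-\kappa^2}\;w+\beta\log\kappa\qquad\text{for all }\kappa\in(0,1].\tag{2}
$$

*In particular, $w\le S^{deb}_{Cov}$.*

**Remark.** Without its last term, (2) says exactly that $W^2\ge\bar W^2+w^2$. This is why squares should be subtracted. The inequality holds in every dimension and needs no concentration of pairwise distances.

**Corollary 3.5 (Means and Projections).** *For $(X_S,X_T)\sim\gamma^*$ and every matrix $A$ with $d$ columns,*

$$
\|\mathbb EX_S-\mathbb EX_T\|\le S^{deb}_{Cov},\qquad
\mathbb E\|A(X_S-X_T)\|\le\|A\|_{op}S^{deb}_{Cov}+2\|A\|_F\sqrt{\beta(W+\beta)}.
$$

### 3.3 Debiased Learning Bound

A *noise modulus* of $h$ is a concave nondecreasing function $\eta_h$ such that, for $\xi\sim\mathcal N(0,I_d)$,

$$
\big|\mathbb E\,\ell(y,h(x+\sqrt t\,\xi))-\ell(y,h(x))\big|\le\eta_h(t)\qquad\text{for all }x,y\text{ and }t\ge0.
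$$

**Theorem 3.6 (Debiased Learning Bound).** *For every noise modulus $\eta_h$,*

$$
|\epsilon_T(h)-\epsilon_S(h)|\le L_hL'_\ell\,S^{deb}_{Cov}+L_\ell\,S^{deb}_{Cpt}+2\eta_h\big(\beta(W+\beta)\big).
$$

*If $h$ depends on $x$ only through $k$ linear features, then*

$$
|\epsilon_T(h)-\epsilon_S(h)|\le L_hL'_\ell\Big(S^{deb}_{Cov}+2\sqrt{k\beta(W+\beta)}\Big)+L_\ell\,S^{deb}_{Cpt}.\tag{3}
$$

**Remark.** Inequality (3) covers the linear classification heads studied by Chen and Xia, with $k$ at most the number of classes, whatever the representation dimension. When $k\beta\ll W$, it replaces $W$ in Theorem 2.1 by $\sqrt{W^2-\bar W^2}+o(W)$, and its concept term is no larger. By Theorem 2.2, this statement becomes false if $\bar W$ is replaced by any higher power mean. Outside this regime Theorem 2.1 can be the smaller bound, and one may take the minimum.

## 4 Statistical Results

We observe independent i.i.d. samples from the two domains, each of size at least $N$. Let $\hat S^{deb}_{Cov}$ and $\hat S^{deb}_{Cpt}$ be the debiased shifts between the two empirical distributions. The samples are not split.

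The first estimator takes three Sinkhorn runs. The second can be evaluated by simulation from the between-domain run, whose scaling vectors we call $\hat a,\hat b$. Draw a midpoint $(s,Z)$ and weight the source labels proportionally to $\hat a_i\exp(-\|Z-X_i^{(S)}\|^2/s)$. Weight the target labels likewise using $\hat b$. The estimator is the expected $\mathcal W_1$ distance between these two weighted laws.

**Theorem 4.1 (Estimation of the Debiased Shifts).** *Suppose that the covariates of both domains lie in one set of diameter $R$. There is a constant $C$, depending only on $R/\beta$, such that*

$$
\mathbb E\big|\hat S^{deb}_{Cov}-S^{deb}_{Cov}\big|\le C\beta N^{-1/2}.
$$

*If $\mathcal Y$ is an interval of length $M$, or a set of $M$ classes with the 0–1 metric, then also*

$$
\mathbb E\big|\hat S^{deb}_{Cpt}-S^{deb}_{Cpt}\big|\le CMN^{-1/2}.
$$

**Remark.** Despite the square roots, the first rate is uniform and includes $\mu=\nu$. The second allows arbitrary conditional label laws. The guarantee of Chen and Xia for $S^{\gamma^*}_{Cpt}$ assumes Lipschitz conditional laws and leaves a nonvanishing bias under label noise. Our constant is exponential in $R/\beta$, as in Rigollet and Stromme (2022). Theorem 3.6 itself applies to empirical distributions, so it bounds the empirical error gap at every $N$.

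## 5 Examples

### 5.1 Gaussian Translations

**Proposition 5.1 (The Leading Constant).** *Let $\mu=\mathcal N(0,I_d)$ and $\nu=\mathcal N(\tau e_1,I_d)$, with $\tau,\beta>0$ fixed. As $d\to\infty$, we have $W/\sqrt{2d}\to1$, while $S^{deb}_{Cov}\to\tau$ and $D_\beta\to\tau$.*

This is the family in Figure 1(c) of Chen and Xia. On it, the bound on the means in Corollary 3.5 is asymptotically an equality.

### 5.2 Nearly Deterministic Covariates

**Proposition 5.2 (The Second Square Root).** *Suppose that*

$$
\|\mathbb EX_S-\mathbb EX_T\|\le C_1\sqrt{W^2-\bar W^2}+\sqrt{C_2\beta(W-\bar W)}
$$

*for all finitely supported $\mu,\nu$ on $\mathbb R^d$. Then $C_2\ge2(d+1)/(d+3)$, whatever $C_1$ is.*

The constant $2$ in Definition 3.1 is thus the best dimension-free constant.

### 5.3 Nonlinear Hypotheses

**Proposition 5.3 (The Noise Term).** *Fix $C\ge1$, $k\ge1$ and $\beta>0$. There are domains with constant labels and arbitrarily large $W/\beta$, and a 1-Lipschitz function $h$ of $k$ coordinates, such that under the absolute loss*

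$$
\epsilon_T(h)-\epsilon_S(h)\ge C\,S^{deb}_{Cov}+\frac1{5C}\sqrt{k\beta(W+\beta)}.
$$

The additive term in (3) therefore has the correct order.

## 6 Conclusion

Subtracting squared within-domain distances is justified by a Pythagorean inequality, provided that the two distances are averaged before squaring. Averaging after squaring can hide a mean shift comparable to the whole distance. The same inequality allows a smaller concept shift that is estimable under label noise. Our results are theoretical and concern $\beta>0$. We do not determine the best dependence of the estimation constant on $R/\beta$.

## References

- Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning* 79.
- Chen, H. and Xia, L. C. (2026). General quantification of covariate and concept shifts. arXiv:2609.11918.
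- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Feng, A. X. (2026). Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. arXiv:1810.08278.
- Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *JRSS B* 67.
- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B., and Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- Lavenant, H., Luckhardt, J., and Schmitzer, B. (2026). Approximation and computation of the geodesic Sinkhorn distance. arXiv:2610.02007.
- Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *DCDS* 34.
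- Luise, G., Salzo, S., Pontil, M., and Ciliberto, C. (2019). Sinkhorn barycenters with free support via Frank–Wolfe algorithm. *NeurIPS*.
- Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes.
- Papp, T. P. and Sherlock, C. (2022). Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.
- Redko, I., Habrard, A., and Sebban, M. (2017). Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*.
- Rigollet, P. and Stromme, A. J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
- Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* 39.
- Séjourné, T., Feydy, J., Vialard, F.-X., Trouvé, A., and Peyré, G. (2019). Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.
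- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Zhao, H., Tachet des Combes, R., Zhang, K., and Gordon, G. (2019). On learning invariant representations for domain adaptation. *ICML*.

## A Related Work

**Lower bounds after debiasing.** Feydy et al. (2019) proved $W\ge\bar W$. Séjourné et al. (2019) and Lavenant et al. (2024, 2026) compare the Sinkhorn divergence with kernel norms of the measures reweighted by their potentials. For the squared cost, the squared distance between the means splits off by expanding the square (see Lavenant et al., 2024). For that cost, Feng (2026) also bounds the squared Wasserstein-2 distance by the Sinkhorn divergence, up to an additive term proportional to the dimension. The distance cost has no such expansion. To our knowledge, no inequality of the form (2) was known for it, nor any learning bound with both shifts debiased.

**Debiased estimators.** Papp and Sherlock (2022) subtract within-sample terms from the squared Wasserstein-2 distance. The approximately Pythagorean behavior of high-dimensional noise goes back at least to Hall et al. (2005), where it comes from concentration of distances.

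**Borrowed ideas.** Writing $e^{-\|x\|}$ as a Gaussian mixture is classical (Schoenberg, 1938). Conditional independence given a midpoint is the Markov property of Schrödinger bridges (Léonard, 2014). Feng (2026) also builds a self-coupling from a conditionally independent copy. The parametrization in Step 1 of C.1 comes from Feydy et al. (2019) and Lavenant et al. (2024). A reformulation of the type (10) appears in Lavenant et al. (2026). Step 1 of C.5 follows the contraction approach of Luise et al. (2019), and dimension-free rates for the entropic cost are due to Rigollet and Stromme (2022).

## B Technical Tools

Write $K(x,x')=e^{-\|x-x'\|/\beta}$ and $W_\pm=W\pm\bar W$. For a positive definite kernel $G$ and a signed measure $\zeta$, put $G\zeta=\int G(\cdot,x)\,d\zeta(x)$ and $\|\zeta\|_G^2=\iint G\,d\zeta\,d\zeta$. Optimal couplings that depend on a parameter are chosen measurably (Villani, 2009, Corollary 5.22).

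**Lemma B.1 (Form of the Optimizer; Nutz, 2021, Theorem 4.2).** *Let $c\ge0$ be $\mu\otimes\nu$-integrable. The minimizer of $\int c\,d\gamma+\beta I(\gamma)$ is unique. Its density with respect to $\mu\otimes\nu$ is $a(x)b(x')e^{-c(x,x')/\beta}$, with $\log a\in L^1(\mu)$ and $\log b\in L^1(\nu)$. The minimum equals $\beta(\int\log a\,d\mu+\int\log b\,d\nu)$. Conversely, a coupling with such a density is the minimizer.*

Suppose that $\mu$ and $\nu$ are uniform on two orbits of a finite group of isometries. The normalization of $K\,\mu\otimes\nu$ then has invariant, hence uniform, marginals. Lemma B.1 gives

$$
W_\beta(\mu,\nu)=-\beta\log\iint K\,d\mu\,d\nu.\tag{4}
$$

**Lemma B.2 (Donsker–Varadhan Inequality).** *For $P$-integrable $f$, $H(P|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$.*

**Lemma B.3 (Talagrand, 1996).** *Every law $P$ on $\mathbb R^d$ has a coupling $V\sim P$, $U\sim\mathcal N(x,sI_d)$ with $\mathbb E\|U-V\|^2\le2s\,H(P|\mathcal N(x,sI_d))$.*

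**Lemma B.4 (Factorization of the Kernel).** *For $\kappa>0$,*

$$
\log\int e^{(1-\kappa^2)s/(2\beta^2)}q_r(ds)=\frac{(1-\kappa)r}\beta-\log\kappa,\qquad\int s\,q_r(ds)=\beta r+\beta^2.\tag{5}
$$

*For $\omega=(s,z)$, set $m(d\omega)=q_0(ds)\,dz$ and $k_x(\omega)=(2/(\pi s))^{d/4}e^{-\|z-x\|^2/s}$. The law of the midpoint of $x$ and $x'$ is*

$$
\Pi_{x,x'}=\frac{k_xk_{x'}}{K(x,x')}\,m.
$$

*In particular, $\langle k_x,k_{x'}\rangle_{L^2(m)}=K(x,x')$.*

*Proof.* The first identity follows from $\int_0^\infty s^{-1/2}e^{-A/s-Bs}ds=\sqrt{\pi/B}\,e^{-2\sqrt{AB}}$. Differentiating it at $\kappa=1$ gives the second. With $r=\|x-x'\|$, the product $k_xk_{x'}$ equals $e^{-r^2/(2s)}$ times the density of $\mathcal N((x+x')/2,sI_d/4)$. Finally, $e^{-r^2/(2s)}q_0=e^{-r/\beta}q_r$. ∎

Let $a,b$ be the factors of $\gamma^*$. The variables of Definition 3.2 then have joint law

$$
a(x)k_x(\omega)\,b(x')k_{x'}(\omega)\;\mathcal D^S(dx,dy)\,\mathcal D^T(dx',dy')\,m(d\omega).\tag{6}
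$$

Put $\phi=\int ak_x\,d\mu$ and $\psi=\int bk_{x'}\,d\nu$. These functions are positive and $\Omega$ has law $\phi\psi\,m$, so they are finite $m$-a.e. Under (6), the two domains are conditionally independent given $\Omega$.

## C Full Proofs

### C.1 Proof of Theorem 2.2

We construct two distributions whose within-domain costs differ by much more than the square root of their Sinkhorn divergence. We then amplify the effect in high dimension. The constants $C$ and $O(\cdot)$ in Steps 1–3 are universal.

**Step 1: a family on $[0,1]$.** Let $c(u,v)=(u-v)^2/2\in[0,\frac12]$ and $G=e^{-c}$. Write $\gamma c=\int c\,d\gamma$, and let $V(\cdot,\cdot)$ be the minimum of $\gamma c+I(\gamma)$ over couplings.

Let $a$ be a finitely supported positive measure on $[0,1]$ with $\|a\|_G=1$. Its mass lies in $[1,e^{1/4}]$, and $Ga\in[e^{-1/2},e^{1/4}]$ on $[0,1]$. The measure $\mu_a=(Ga)a$ is a probability. By Lemma B.1, its optimal self-coupling is $\gamma_a=G\,a\otimes a$, and

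$$
V_a:=V(\mu_a,\mu_a)=-2\int Ga\log Ga\,da.
$$

Put $x_a=\gamma_ac$. Let $b$ be a second such measure and let $\delta=\|a-b\|_G$. We claim that for small $\delta$,

$$
|x_a-x_b|\le C\delta,\qquad V(\mu_a,\mu_b)\le\tfrac12(V_a+V_b)+C\delta^2.\tag{7}
$$

Let $g$ be standard normal and let $\hat a$ be the Fourier transform of $a$. Then $\delta^2=\mathbb E|\hat a(g)-\hat b(g)|^2$ and $x_a=\frac12\mathbb E[(1-g^2)|\hat a(g)|^2]$. Since $\hat a$ and $\hat b$ are bounded, Cauchy–Schwarz gives the first claim. It also gives $\|Ga-Gb\|_\infty\le\delta$.

For the second claim, let $\gamma_0=G\,a\otimes b$, which has mass $1-\delta^2/2$. Set

$$
\gamma=\gamma_0+\big((Ga-Gb)a\big)\otimes\mu_b+\mu_a\otimes\big((Gb-Ga)b\big)-\tfrac{\delta^2}2\mu_a\otimes\mu_b.
$$

Its marginals are $\mu_a$ and $\mu_b$, and $\varrho=d\gamma/d\gamma_0=1+O(\delta)$ uniformly. It is therefore a coupling for small $\delta$, and

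$$
\gamma c+I(\gamma)=\tfrac12(V_a+V_b)+\int\varrho\log\varrho\,d\gamma_0.
$$

The last integral is $O(\delta^2)$, because $\varrho\log\varrho\le(\varrho-1)+(\varrho-1)^2$ and $\int(\varrho-1)\,d\gamma_0=\delta^2/2$.

**Step 2: $V_a$ is not Lipschitz in $a$.** Let $a_0$ put equal masses at $0$ and $1$, with $\|a_0\|_G=1$. Set $F=Ga_0\log Ga_0$. We claim that $\int F\,d\zeta$ is unbounded over finitely supported signed $\zeta$ on $[0,1]$ with $\|\zeta\|_G=1$.

Otherwise the Riesz theorem gives square-integrable $\chi_1(g),\chi_2(g)$ with

$$
F(u)=\mathbb E[\chi_1(g)\cos(ug)+\chi_2(g)\sin(ug)],\qquad u\in[0,1].
$$

The right side is entire. Thus $\log Ga_0=F/Ga_0$ has a meromorphic extension, whose derivative is $(Ga_0)'/Ga_0$. But $Ga_0$ is proportional to $e^{-u^2/2}(1+e^{u-1/2})$, which vanishes at $\frac12+i\pi$. The derivative has a nonzero residue there. This is impossible for the derivative of a meromorphic function.

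Given a large $M$, choose $\zeta=\zeta^+-\zeta^-$ with $\|\zeta\|_G=1$ and $\int F\,d\zeta\ge M$. For $t>0$, let $a$ and $b$ be the normalizations of $a_0+t\zeta^-$ and $a_0+t\zeta^+$. Then

$$
b-a=\frac{t\zeta}{\|a_0+t\zeta^+\|_G}+\theta a\quad\text{with }|\theta|\le t,
$$

so $\delta\le2t$. As $t\to0$ with $\zeta$ fixed,

$$
\tfrac12(V_a-V_b)=\int Ga\log Ga\,d(b-a)+O(\delta)=t\int F\,d\zeta+O(t)+o(t).
$$

Hence $V_a-V_b\ge Mt$ when $M$ is large and $t$ is small.

**Step 3: a square-root cost.** Let $\Phi(x)=2\sqrt{1+x-x_a}$. For $y=x-x_a\in[-\frac12,\frac12]$,

$$
2+y-y^2/2\le\Phi(x)\le2+y.
$$

Let $v_{ab},v_a,v_b$ be the minima of $\Phi(\gamma c)+I(\gamma)$ over couplings of $(\mu_a,\mu_b)$, $(\mu_a,\mu_a)$ and $(\mu_b,\mu_b)$. Each is at most $2-x_a$ plus the corresponding value of $V$, and all three lie in $[1,\frac52]$.

For a self-coupling $\gamma$ of $\mu_b$, Pinsker's inequality gives

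$$
\gamma c+I(\gamma)=V_b+H(\gamma|\gamma_b)\ge V_b+8(\gamma c-x_b)^2.
$$

Since $(\gamma c-x_a)^2/2\le(\gamma c-x_b)^2+(x_a-x_b)^2$, it follows from (7) that $v_b\ge2-x_a+V_b-Ct^2$. The same argument gives $v_a=2-x_a+V_a$. For small $t$, therefore,

$$
v_{ab}\le\tfrac12(v_a+v_b)+Ct^2,\qquad|v_a-v_b|\ge Mt/2.
$$

On $[1,\frac52]^2$, the power mean $\mathcal M_p(x,y)=((x^p+y^p)/2)^{1/p}$ exceeds the arithmetic mean by at least a positive multiple of $(x-y)^2$. Fix $M$ large and then $t$ small, so that

$$
v_{ab}<\mathcal M_p(v_a,v_b).\tag{8}
$$

On a finite alphabet, the three minima are continuous in the marginals. Keeping $\Phi$ fixed, we may thus assume that $\mu_a$ and $\mu_b$ have rational masses.

**Step 4: amplification.** Let $n\to\infty$ along factorials, and let $J=\lceil e^{3n}\rceil$. Draw $u$ uniformly from the sequences in $[0,1]^n$ with empirical distribution $\mu_a$. Independently, draw $j$ uniformly from $\{1,\dots,J\}$. Let $\mu$ be the law of

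$$
\beta\big(\sqrt{2n}\,u,\;n\sqrt{2(1-x_a)}\,e_j\big)\in\mathbb R^{n+J}.
$$

Define $\nu$ in the same way from $\mu_b$.

Two points with $j\ne j'$ and joint empirical distribution $\gamma$ are at distance $\beta n\Phi(\gamma c)$. For independent points, a feasible $\gamma$ has probability $e^{-nI(\gamma)+O(\log n)}$ (Cover and Thomas, 2006, Theorem 11.1.3). There are polynomially many feasible $\gamma$, and they become dense in the set of couplings. The event $j=j'$ contributes at most $e^{-3n}$ to $\iint K$, which is negligible because the minima are at most $\frac52$.

Both supports are orbits under the permutations within each block of coordinates. So (4) gives

$$
\frac{(W,W_S,W_T)}{\beta n}\longrightarrow(v_{ab},v_a,v_b).
$$

By (8), there is $c_p>0$ such that $W\le(1-c_p)\mathcal M_p(W_S,W_T)$ for all large $n$.

**Step 5: translation.** Add a new first coordinate and translate $\nu$ by $\tau\ge0$ along it. This leaves $W_S$ and $W_T$ unchanged. The cross term is 1-Lipschitz in $\tau$ and is at least $\tau$. It therefore equals $\mathcal M_p(W_S,W_T)$ at some $\tau\ge c_p\mathcal M_p(W_S,W_T)$. For large $n$ this value exceeds $L\beta$. ∎

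### C.2 Proof of Proposition 3.3

Given $(X_S,X_T)$, couple the two labels optimally and independently of $\Omega$. Their expected distance is $S^{\gamma^*}_{Cpt}$. Conditionally on $\Omega$, they form a coupling of the two laws in Definition 3.2. This proves the inequality.

If $\mu=\nu$, uniqueness makes $\gamma^*$ symmetric, so we may take $a=b$. Identical domains then give $S^{deb}_{Cpt}=0$ by (6).

Conversely, suppose that $S^{deb}_{Cpt}=0$. For every Borel set $E\subset\mathcal Y$,

$$
\int a(x)k_x(s,z)\big(\mathcal D^S_x(E)-\mathcal D^T_x(E)\big)\,d\mu(x)=0\qquad m\text{-a.e.}
$$

Fix $s$ for which this holds, with absolute convergence, for almost every $z$. The Laplace transform of the signed measure $a(x)e^{-\|x\|^2/s}(\mathcal D^S_x(E)-\mathcal D^T_x(E))\,\mu(dx)$ then converges everywhere, by convexity, and vanishes. The measure is zero, so $\mathcal D^S=\mathcal D^T$. ∎

### C.3 Proof of Theorem 3.4

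By (5), $\mathbb Es=\beta\int\|x-x'\|\,d\gamma^*+\beta^2\le\beta(W+\beta)$.

**Step 1: split $W$ into two within-domain costs.** Given $\Omega$, draw $X'$ from $\mathcal L(X_S\mid\Omega)$, conditionally independently of everything else. Put $r=\|X_S-X'\|$. By (6), the law of $(X_S,X',\Omega)$ has density

$$
a(x)\,a(x')\,K(x,x')\,\psi(\omega)/\phi(\omega)
$$

with respect to the probability $\mu(dx)\mu(dx')\Pi_{x,x'}(d\omega)$. Let $H_S$ be the corresponding relative entropy. Then

$$
J_S:=\mathbb Er+\beta H_S=2\beta\int\log a\,d\mu+\beta\,\mathbb E\log\frac\psi\phi(\Omega).
$$

A log-density has an integrable negative part, and $r$ and $\log a$ are integrable. So $\log(\psi/\phi)(\Omega)$ has an integrable negative part. Exchanging the domains defines $J_T$ and shows that the positive part is integrable too. Adding the two identities gives

$$
J_S+J_T=2W.\tag{9}
$$

**Step 2: reflect through the midpoint.** Put $V=2Z-X'$. The vector $(X',X_T,Y_T,\Omega)$ has the law that $(X_S,X_T,Y_T,\Omega)$ has in Definition 3.2. Hence $V=X_T+\sqrt s\,\xi_T$, where $\xi_T$ is standard Gaussian and independent of $(X_T,Y_T,s)$.

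Under $\Pi_{x,x'}$, the variable $2z-x'$ has law $\mathcal N(x,sI_d)$ given $s$. The chain rule therefore gives

$$
H_S=I(X_S;X')+\mathbb E\,H\big(\mathcal L(s\mid X_S,X')\,\big|\,q_r\big)+\mathbb E\,H\big(\mathcal L(V\mid X_S,X',s)\,\big|\,\mathcal N(X_S,sI_d)\big),
$$

where $I(X_S;X')$ is the mutual information.

**Step 3: bound the last term.** Apply Lemma B.3 conditionally on $(X_S,X',s)$. It produces $U$, drawn from $(X_S,X',\Omega)$ and fresh randomness, whose law given $(X_S,X',s)$ is $\mathcal N(X_S,sI_d)$. The last term is at least $\mathbb E[\|U-V\|^2/(2s)]$.

The label $Y_S$ is conditionally independent of $(X',\Omega)$ given $X_S$. Thus $\xi_S=(U-X_S)/\sqrt s$ is standard Gaussian and independent of $(X_S,Y_S,s)$.

**Step 4: tilt the variance.** By Lemma B.2 and (5), the middle term is at least

$$
\frac{1-\kappa^2}{2\beta^2}\,\mathbb Es-\frac{1-\kappa}\beta\,\mathbb Er+\log\kappa.
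$$

Consequently,

$$
\begin{aligned}
J_S&\ge\kappa\,\mathbb Er+\beta I(X_S;X')+\mathbb E\Big[\frac{(1-\kappa^2)s}{2\beta}+\frac{\beta\|U-V\|^2}{2s}\Big]+\beta\log\kappa\\
&\ge\kappa W_S+\sqrt{1-\kappa^2}\;\mathbb E\|U-V\|+\beta\log\kappa.
\end{aligned}
$$

The second line uses $\kappa\le1$, the fact that $(X_S,X')$ couples $\mu$ with itself, and the arithmetic–geometric mean inequality.

**Step 5: symmetrize.** Exchanging the domains gives a second pair $(\xi_S,\xi_T)$ and the same inequality for $J_T$ and $W_T$. Choose between the two pairs with an independent fair coin. This preserves the Gaussian laws and the independence properties. Neither pair depends on $\kappa$. Averaging the two inequalities and using (9) proves (2).

**Step 6: optimize.** Taking $\kappa=1$ shows that $W_-\ge0$. Now take $\kappa=(1-u^2)/(1+u^2)$ with $u\in(0,1)$. Since $-\log\kappa\le(1-\kappa^2)/(2\kappa)$, inequality (2) gives

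$$
w\le\frac{W_-}{2u}+\frac{uW_+}2+\frac{\beta u}{1-u^2}.
$$

If $W_-=0$, let $u\to0$. Otherwise set $1/u=\sqrt{W_+/W_-}+\sqrt{2\beta/W_-}$. The first term equals $\frac12S^{deb}_{Cov}$, and the second is at most $\frac12\sqrt{W_+W_-}$. Because $W_+\ge W_-$, the third is at most $\beta/(1/u-1)\le\frac12\sqrt{2\beta W_-}$. Their sum is at most $S^{deb}_{Cov}$. ∎

### C.4 Proofs of Corollary 3.5 and Theorem 3.6

For the corollary, apply Theorem 3.4 to the coupling of Definition 3.2. It gives

$$
X_S-X_T=B+\sqrt s\,\xi_T-\sqrt s\,\xi_S,\qquad\mathbb E\|B\|\le S^{deb}_{Cov}.
$$

Both noise terms are centered, and each satisfies $\mathbb E\|\sqrt s\,A\xi\|\le\|A\|_F\sqrt{\mathbb Es}$. The two claims follow.

For the theorem, first draw $\Omega$. Draw $(Y_S,Y_T)$ from an optimal coupling of their conditional laws. Then draw $X_S$ given $(Y_S,\Omega)$ and $X_T$ given $(Y_T,\Omega)$ according to (6). This is a midpoint coupling with $\mathbb E\rho(Y_S,Y_T)=S^{deb}_{Cpt}$. By Theorem 3.4,

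$$
\big|\mathbb E\,\ell(Y_T,h(X_T+\sqrt s\,\xi_T))-\mathbb E\,\ell(Y_S,h(X_S+\sqrt s\,\xi_S))\big|\le L_hL'_\ell S^{deb}_{Cov}+L_\ell S^{deb}_{Cpt}.
$$

By the independence properties and Jensen's inequality, each expectation differs from the corresponding error by at most $\mathbb E\eta_h(s)\le\eta_h(\beta(W+\beta))$.

If $h=h\circ P$ for an orthogonal projection $P$ of rank at most $k$, then $\eta_h(t)=L_hL'_\ell\sqrt{kt}$ is a noise modulus. This gives (3). ∎

### C.5 Proof of Theorem 4.1

Rescale so that $\beta=1$. Let $\mathcal K$ be the set containing the covariates, and put $\lambda=e^{-R}$, so that $\lambda\le K\le1$ on $\mathcal K^2$. Hats denote empirical quantities. Write $\hat A\approx A$ when $\mathbb E\|\hat A-A\|\le CN^{-1/2}$. We use the supremum norm for functions on $\mathcal K$ or $\mathcal K^2$, and the $L^2(m)$ norm for functions of $\omega$.

Since $\|k_x\|_{L^2(m)}=1$, every fixed bounded $f$ satisfies

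$$
\mathbb E\Big\|\int f(x,y)\,k_x\,d(\hat{\mathcal D}^S-\mathcal D^S)\Big\|^2_{L^2(m)}\le\frac{\|f\|_\infty^2}N,\tag{$*$}
$$

and likewise in the target domain.

**Step 1: the potentials.** Extend $a,b$ to $\mathcal K$ by $a=1/K(b\nu)$ and $b=1/K(a\mu)$, and do the same for $\hat a,\hat b$. Normalize so that $a(x_0)=\hat a(x_0)=1$ at a fixed $x_0\in\mathcal K$. All four functions then take values in $[\lambda,\lambda^{-2}]$. By $(*)$ and Cauchy–Schwarz, $K(b\hat\nu)\approx K(b\nu)$ and $K(a\hat\mu)\approx K(a\mu)$.

For a finite positive measure $\pi$ and bounded $f$, the derivative $\partial_t\log K(e^{tf}\pi)(x)$ is the mean of $f$ under the probability proportional to $K(x,\cdot)e^{tf}\pi$. That probability dominates $\lambda$ times a probability that does not depend on $x$. Integrating over $t\in[0,1]$ gives

$$
\operatorname{osc}\log\frac{K(e^f\pi)}{K\pi}\le(1-\lambda)\operatorname{osc}f,
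$$

where $\operatorname{osc}=\sup-\inf$. Therefore

$$
\operatorname{osc}\log(\hat a/a)\le(1-\lambda)\operatorname{osc}\log(\hat b/b)+C\|K(b\hat\nu)-K(b\nu)\|_\infty.
$$

The symmetric inequality also holds. Together with the normalization, they give $\hat a\approx a$, and then $\hat b\approx b$.

This argument does not use independence between the two samples. It therefore also applies to the within-domain problems. In each of these, $b/a$ is constant by symmetry, so both factors may be replaced by $\sqrt{ab}$. Call the resulting functions $a_S$ and $a_T$. Then $\hat a_S\approx a_S$ and $\hat a_T\approx a_T$. By the formula for the minimum in Lemma B.1, $\hat W_+\approx W_+$.

**Step 2: the X shift.** The functions $\phi_S=\int a_Sk_x\,d\mu$ and $\phi_T=\int a_Tk_x\,d\nu$ are unit vectors in $L^2(m)$. Put

$$
\varrho=\frac{a\otimes b}{a_S\otimes a_T},\qquad F=\big[(\varrho\log\varrho-\varrho+1)(a_S\otimes a_T)K\big]^{1/2}.
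$$

We have $W_-=\int\log\varrho\,d\gamma^*$ and $\iint(a_S\otimes a_T)K\,d\mu\,d\nu=\langle\phi_S,\phi_T\rangle$. Hence

$$
W_-=\|F\|^2_{L^2(\mu\otimes\nu)}+\tfrac12\|\phi_S-\phi_T\|^2_{L^2(m)}.\tag{10}
$$

Step 1 and $(*)$ give $\hat\phi_S\approx\phi_S$ and $\hat\phi_T\approx\phi_T$. The map $\varrho\mapsto(\varrho\log\varrho-\varrho+1)^{1/2}$ is locally Lipschitz on $(0,\infty)$, so $\hat F\approx F$.

The two-sample average $\iint F^2d\hat\mu\,d\hat\nu$ is unbiased and has variance at most $2\|F\|_\infty^2\|F\|^2_{L^2(\mu\otimes\nu)}/N$. Using $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, we obtain

$$
\|F\|_{L^2(\hat\mu\otimes\hat\nu)}\approx\|F\|_{L^2(\mu\otimes\nu)}.
$$

If the right side is zero, the left side is zero almost surely. Now (10) and the triangle inequality give $\hat W_-^{1/2}\approx W_-^{1/2}$. Since $W_-\le W_+$,

$$
\big|(\hat W_+\hat W_-)^{1/2}-(W_+W_-)^{1/2}\big|\le\hat W_+^{1/2}\big|\hat W_-^{1/2}-W_-^{1/2}\big|+|\hat W_+-W_+|.
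$$

As $\hat W_+\le2R$, the first claim follows.

**Step 3: the Y|X shift.** For both label spaces,

$$
\mathcal W_1(P,Q)=\int|P(E_t)-Q(E_t)|\,\Lambda(dt),
$$

where the sets $E_t$ are half-lines or singletons and $\Lambda$ has mass at most $M$. Put $\phi_t=\int a(x)k_x\mathbf 1_{E_t}(y)\,d\mathcal D^S$, and define $\psi_t$ similarly. By (6),

$$
S^{deb}_{Cpt}=\int\|\phi_t\psi-\phi\psi_t\|_{L^1(m)}\,\Lambda(dt).
$$

The four functions and their empirical versions have $L^2(m)$ norm at most $\lambda^{-2}$. By Step 1 and $(*)$, each is estimated with mean error at most $CN^{-1/2}$, uniformly in $t$. Cauchy–Schwarz and integration over $t$ complete the proof. ∎

### C.6 Proof of Proposition 5.1

Let $\gamma$ be the optimal self-coupling of $\mu$. Put $r=\|x-x'\|$ and $\bar r=\mathbb E_{\mu\otimes\mu}r\sim\sqrt{2d}$. Gaussian concentration gives $\mathbb E_{\mu\otimes\mu}e^{t(\bar r-r)}\le e^{t^2}$. By optimality and Lemma B.2,

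$$
\beta I(\gamma)\le\bar r-\mathbb E_\gamma r\le2\sqrt{I(\gamma)}.
$$

Thus $I(\gamma)\le4/\beta^2$ and $W_S=W_T=\bar r+O(1)$.

Fix $\varepsilon\in(0,1)$. The event $\{r<(1-\varepsilon)\bar r\}$ has product probability at most $e^{-\varepsilon^2\bar r^2/4}$. Apply Lemma B.2 to $\varepsilon^2\bar r^2/4$ times its indicator. This shows that its $\gamma$-probability is $O(1/d)$.

Translate the second marginal of $\gamma$ by $\tau e_1$. The coupling $\gamma$ is symmetric, and $\frac12(\|z+\tau e_1\|+\|z-\tau e_1\|)\le\sqrt{\|z\|^2+\tau^2}$. Hence

$$
W_-\le\mathbb E_\gamma\big[\sqrt{r^2+\tau^2}-r\big]\le\frac{\tau^2}{2(1-\varepsilon)\bar r}+O(1/d).
$$

It follows that $W_-\to0$ and $\limsup W_+W_-\le\tau^2$. Corollary 3.5 gives $S^{deb}_{Cov}\ge\tau$, and all the claims follow. ∎

### C.7 Proof of Proposition 5.2

Rescale so that $\beta=1$, and fix a finitely supported signed measure $\zeta$. Let $a,b$ be the measures $\delta_0+t\zeta^-$ and $\delta_0+t\zeta^+$, divided by a common factor so that $\iint K\,da\,db=1$. By Lemma B.1, $K\,a\otimes b$ is the optimal coupling of $\mu=(Kb)a$ and $\nu=(Ka)b$, and

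$$
W=-\int\log Kb\,d\mu-\int\log Ka\,d\nu.
$$

A self-coupling $\pi$ of $\mu$ has objective $H(\pi|K\,a\otimes a)-2\int\log Kb\,d\mu$. By Jensen's inequality, the first term is at least $-\log\|a\|_K^2$. The same argument applies to $\nu$, so

$$
W_-\le\tfrac12\log\|a\|_K^2+\tfrac12\log\|b\|_K^2\le\tfrac12\|a-b\|_K^2=\tfrac{t^2}2\|\zeta\|_K^2(1+O(t)).
$$

The independent coupling gives $W=O(t)$, so $\sqrt{W_+W_-}=O(t^{3/2})$. The first coordinates of the means differ by $t\int x_1e^{-\|x\|}d\zeta+O(t^2)$. Letting $t\to0$ in the assumed inequality yields

$$
\Big|\int x_1e^{-\|x\|}d\zeta\Big|^2\le\frac{C_2}2\|\zeta\|_K^2.
$$

The function $e^{-\|x\|}$ is the characteristic function of the Cauchy density $f(u)\propto(1+\|u\|^2)^{-(d+1)/2}$. The last display therefore reads

$$
\Big|\int\hat\zeta\,\partial_1f\Big|^2\le\frac{C_2}2\int|\hat\zeta|^2f.
$$

Finite sums of sines are dense among the odd functions in $L^2(f)$. Hence $C_2/2\ge\int(\partial_1\log f)^2f$.

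For $\theta=(\theta_0,\dots,\theta_d)$ uniform on the unit sphere of $\mathbb R^{d+1}$, the vector $(\theta_1,\dots,\theta_d)/|\theta_0|$ has density $f$. The last integral thus equals $(d+1)^2\,\mathbb E[\theta_0^2\theta_1^2]=(d+1)/(d+3)$. ∎

### C.8 Proof of Proposition 5.3

Let $\theta$ be uniform on $\{Re_j/\sqrt2:j\le J\}\subset\mathbb R^J$. Put $\lambda=1/(4C^2)$ and $\tau^2=\lambda\beta R$. On $\mathbb R^k\times\mathbb R^J$, take

$$
\mu=\delta_0\otimes\theta,\qquad\nu=\mathrm{Unif}\{-\tau,\tau\}^k\otimes\theta.
$$

Let all labels be $0$, and let $h$ be the norm of the first $k$ coordinates. The error gap is $\sqrt\lambda\,\sqrt{k\beta R}$.

By (4), as $J\to\infty$,

$$
W\to\sqrt{R^2+k\tau^2},\qquad W_S\to R,\qquad W_T\to-\beta\log\mathbb E\,e^{-\sqrt{R^2+4\tau^2B}/\beta},
$$

where $B\sim\mathrm{Bin}(k,\frac12)$. Now let $R\to\infty$. Then $W-R\to k\beta\lambda/2$ and $W_T-R\to k\beta(\lambda-\log\cosh\lambda)$. Therefore $W_-\to\frac12k\beta\log\cosh\lambda$, and

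$$
\frac{S^{deb}_{Cov}}{\sqrt{k\beta R}}\longrightarrow\sqrt{\log\cosh\lambda}\le\lambda.
$$

Since $\sqrt\lambda-C\lambda=1/(4C)$ and $(W+\beta)/R\to1$, the claim holds when $R$, and then $J$, are large enough. ∎
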